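# Post-stratification is least favorable: the exact variance of regression adjustment at each Neumann degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how precisely an average treatment effect can be estimated without bias when an experiment is adjusted for many covariates. An estimator has *degree* $d$ if it is a polynomial of degree at most $d$ in the assignment, as a truncated Neumann series is. Under Bernoulli assignment, we find the exact finite-sample minimax variance of design-unbiased estimators of degree $d$. The worst case is over all covariate matrices with leverage at most $1/k$, where $k\ge5(d-1)$, and all heteroskedastic linear working models with given signal and noise levels. The value is explicit, and post-stratification with strata of size $k$ is least favorable. This determines the minimax variance with no degree restriction up to an error exponentially small in $k$. Under complete randomization the same value is the limiting minimax risk, even among biased estimators. For arbitrary fixed outcomes with $p$ bounded regression coefficients and diffuse leverage, degree $d$ can uniformly reproduce oracle adjustment in mean square if and only if $p=o(n^{1-1/d})$.

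## 1 Introduction

Randomization makes the difference in means unbiased for the average treatment effect (ATE), whatever the potential outcomes are. Covariates can make it more precise. With a fixed number $p$ of covariates, arm-wise ordinary least squares (OLS) behaves like an oracle that knows the population regression coefficients (Lin, 2013), at the cost of a small bias (Freedman, 2008).

When $p$ grows with the population size $n$, the inverse of the arm-wise Gram matrix becomes the obstacle. Up to logarithms, Lei and Ding (2021) reach $p=o(n^{1/2})$ with OLS and $p=o(n^{2/3})$ with one correction, and Chiang et al. (2023) reach $p=o(n^{3/4})$. Lu et al. (2025) use the population Gram matrix and reach $p=o(n)$ for outcomes of bounded variance. When $p\asymp n$, their variance has an extra term that depends on the explained part of the outcomes as well as on the residuals.

Song (2025) proposed expanding the random inverse in a Neumann series, so that the degree of the expansion becomes a tuning parameter. This raises a basic question. What is the best precision available at a given degree, and what remains when the degree is unrestricted? We answer with an exact formula. In a minimax sense, adjusting for any covariates with leverage at most $1/k$ costs no more than post-stratifying on strata of size $k$.

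### 1.1 Contributions

1. *Balanced Neumann weights* (Sections 3 and 4). We regroup the Neumann series by the set of units that each term involves. For every covariate matrix, the terms can be rebalanced so that no unit carries more squared weight than under post-stratification (Theorem 2).

2. *Exact minimax variance* (Section 5.2). These weights attain the finite-sample minimax variance among all unbiased estimators of their degree, linear or not (Theorem 3). Corollary 4 removes the degree restriction, and Theorem 5 covers complete randomization and biased estimators.

3. *Sharp growth of $p$* (Section 5.3). With no outcome model, we give matching bounds on the distance to oracle adjustment. They yield the thresholds $n^{1/2},n^{2/3},n^{3/4},\dots$ (Theorem 6 and Corollary 7).

### 1.2 Related work

The idea of a hierarchy indexed by Neumann degree comes from Song (2025). That paper claims asymptotic normality for $p=o(n^{(d+2)/(d+3)})$, up to logarithms and with its own indexing of $d$. Appendix C shows that its estimator fails beyond $n^{3/4}$ for every $d\ge2$. Corollary 7 establishes the claimed exponents with a different estimator.

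Chang et al. (2024) give exactly unbiased adjustments. Zhao et al. (2024) and Abadie et al. (2025) study quadratic estimators, and our untapered estimator of degree two is the unpenalized Horvitz–Thompson estimator of Abadie et al. Expanding an inverse Gram matrix into degenerate U-statistics is familiar from higher-order influence functions (Robins et al., 2008; Liu et al., 2026). Miratrix et al. (2013) analyze post-stratification, and Kelley and Wager (2026) compare two OLS adjustments to second order.

Our criterion is the anticipated variance of survey sampling (Godambe and Joshi, 1965; Isaki and Fuller, 1982). The Godambe–Joshi bound is the oracle variance, and we find the additional cost of unknown coefficients. Aronow and Lopatto (2026) and Sudijono et al. (2026) obtain exact minimax results for bounded outcomes, without covariate adjustment. To our knowledge, no exact minimax variance for unbiased regression adjustment with general covariates was known.

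## 2 Setup and background

**Notation.** Write $[n]=\{1,\dots,n\}$, $\circ$ for the entrywise product, and $\preceq$ for the semidefinite order. Vectors in $\mathbb R^2$ are indexed by the arms $\alpha=1,0$, and $c_0=(1,-1)^\top$.

### 2.1 Average treatment effect estimation

Unit $i$ has potential outcomes $y_i=(y_i^{(1)},y_i^{(0)})^\top$, assignment $T_i$, and observed outcome $Y_i=y_i^{(T_i)}$. The ATE of the table $y$ is $\tau=n^{-1}\sum_ic_0^\top y_i$.

Under *Bernoulli assignment*, the $T_i$ are independent with $\Pr(T_i=\alpha)=\pi_\alpha\in(0,1)$. Under *complete randomization*, arm $\alpha$ is a uniform subset of size $n_\alpha$, and $n_\alpha/n\to\pi_\alpha$. Assignment is Bernoulli unless stated otherwise.

**Definition 2.1.** An estimator is *unbiased* if its design expectation is $\tau$ for every table. It has *degree $d$* if, for every table, it agrees with a polynomial of degree at most $d$ in $T$ on the support of the design.

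Any sum of arbitrary functions of the data of at most $d$ units has degree $d$.

### 2.2 Regression adjustment

Let $X\in\mathbb R^{n\times p}$ be the known covariate matrix, whose column space contains $\mathbf 1$. Let $H$ be the orthogonal projection onto that space, and put $P=I-H$. The population residuals are $r^{(\alpha)}=Py^{(\alpha)}$.

**Assumption 1 (Leverage).** For an integer $k\ge2$, $\max_iH_{ii}\le1/k$.

With equal leverages, $k=n/p$. The *stratified design* has as its columns the indicators of $n/k$ strata of size $k$.

Define
$$\xi_i^{(\alpha)}=\frac{\mathbb I\{T_i=\alpha\}}{\pi_\alpha}-1,\qquad \xi_U^{(\alpha)}=\prod_{i\in U}\xi_i^{(\alpha)},\qquad \Gamma=\operatorname{diag}(1/\pi_\alpha)-\mathbf 1\mathbf 1^\top .$$
By independence,
$$\mathbb E\,\xi_U^{(\alpha)}\xi_{U'}^{(\alpha')}=\mathbb I\{U=U'\}\,(\Gamma_{\alpha\alpha'})^{|U|}.\tag{1}$$
For a $2\times2$ matrix $M\succeq0$, put $q_j(c;M)=c^\top(\Gamma^{\circ j}\circ M)c$. By the Schur product theorem, $q_j$ is nonnegative and increasing in $M$.

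## 3 Method: tapered Neumann series

### 3.1 Motivation and intuition

The Horvitz–Thompson estimator has an error linear in $\xi$. A correction can cancel the part of this error that the covariates explain, but it creates a quadratic error. Cancelling that creates a cubic error, and so on. The next definition records these cancellations.

**Definition 3.1.** A *Neumann system of degree $d$* is a family of vectors $b_U\in\mathbb R^n$, $|U|<d$, such that $b_\emptyset=\mathbf 1$, each $b_U$ vanishes on $U$, and
$$H(a_U+b_U)=0\quad(1\le|U|<d),\qquad\text{where } a_U(i)=\mathbb I\{i\in U\}\,b_{U\setminus\{i\}}(i).$$
Set $b_U=0$ for $|U|=d$, and write $z_U=a_U+b_U$. The *load* of unit $i$ at level $j$ is $\ell_j(i)=\sum_{|U|=j}b_U(i)^2$.

Since $\sum_{|U|=j}a_U(i)^2=\ell_{j-1}(i)$, Cauchy–Schwarz gives
$$A_j:=\sum_{|U|=j}a_Ua_U^\top\preceq j\operatorname{diag}(\ell_{j-1}).\tag{2}$$

**Example 1 (Least-squares system).** For $d\le k$, define $z_U=P_{\cdot U}(P_{UU})^{-1}a_U|_U$ recursively. With $j=|U|$, we have $\|H_{UU}\|\le j/k$. Hence $\|z_U\|^2\le\|a_U\|^2/(1-j/k)$, so that
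$$\|b_U\|^2\le\frac j{k-j}\|a_U\|^2,\qquad \frac1n\sum_i\ell_j(i)\le\binom{k-1}j^{-1}.\tag{3}$$
Expanding $(I-H_{UU})^{-1}$ and inducting on $|U|$ gives $b_U(i)=(-1)^{|U|}\sum H_{ii_1}\cdots H_{i_{l-1}i_l}$ for $i\notin U$. The sum is over all sequences $(i_1,\dots,i_l)$ with range $U$. This is the Neumann series of the OLS weights, grouped by the units visited.

**Example 2 (Stratified system).** For the stratified design, let $b_U(i)=(-1)^{|U|}\binom{k-1}{|U|}^{-1}$ if $i\notin U$ and $U\cup\{i\}$ lies in one stratum, and zero otherwise. This is a Neumann system, and $\ell_j(i)=\binom{k-1}j^{-1}$ for $j<d$.

### 3.2 The estimator

A *taper* is a sequence $c=(c_0,c_1,\dots,c_d)$ in $\mathbb R^2$ with $c_0=(1,-1)^\top$ and $c_d=0$. It is *flat* if $c_j=c_0$ for all $j<d$. Define
$$\hat\tau_c=\frac1n\sum_\alpha\sum_{i:\,T_i=\alpha}\frac{Y_i}{\pi_\alpha}\sum_{|U|<d}c_{|U|}^{(\alpha)}\,b_U(i)\,\xi_U^{(\alpha)}.$$

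**Proposition 1.** *For every table,*
$$n(\hat\tau_c-\tau)=\sum_{j=1}^d\sum_{|U|=j}\sum_\alpha\xi_U^{(\alpha)}\big(c_{j-1}^{(\alpha)}a_U+c_j^{(\alpha)}b_U\big)^\top y^{(\alpha)}.\tag{4}$$
*In particular, $\hat\tau_c$ is unbiased and has degree $d$.*

*Proof.* Write $\mathbb I\{T_i=\alpha\}/\pi_\alpha=1+\xi_i^{(\alpha)}$ and collect the coefficient of each $\xi_U^{(\alpha)}$, using that $b_U$ vanishes on $U$. The constant term of $n\hat\tau_c$ is $n\tau$. ∎

## 4 Balanced Neumann weights

The bound (3) controls only the average load. To handle every regression function and every pattern of heteroskedasticity, we need the same constant at each unit.

**Theorem 2 (Balanced system).** *Under Assumption 1 with $k\ge5(d-1)$, there is a Neumann system of degree $d$ such that, for all $i$ and $1\le j<d$,*
$$\ell_j(i)\le\binom{k-1}j^{-1},\qquad \sum_{|U|=j}z_Uz_U^\top\preceq18k\binom kj^{-1}I.$$
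*If $d\ge2$, it has $z_{\{i\}}=Pe_i/(1-H_{ii})$.*

The system is built one level at a time, by solving the following convex feasibility problem.

**Lemma 4.1.** *Suppose Assumption 1 holds with $k\ge5j$. Let $a_U$, $|U|=j$, be vectors supported on $U$ with $\sum_Ua_U(i)^2\le1$ for all $i$. Then there are vectors $b_U$ vanishing on $U$ such that $z_U=a_U+b_U$ satisfies $Hz_U=0$ and*
$$\max_i\sum_Ub_U(i)^2\le\frac j{k-j},\qquad \sum_Uz_Uz_U^\top\preceq18jI.$$

*Proof of Theorem 2.* At level one use Example 1. Then
$$\ell_1(i)=\sum_{l\ne i}\frac{H_{il}^2}{(1-H_{ll})^2}\le\frac{H_{ii}(1-H_{ii})}{(1-1/k)^2}\le\frac1{k-1},$$
and $\sum_iz_{\{i\}}z_{\{i\}}^\top\preceq4I$. At level $j\ge2$, apply Lemma 4.1 to $\binom{k-1}{j-1}^{1/2}a_U$ and rescale. The result follows from the identities
$$\frac j{k-j}\binom{k-1}{j-1}^{-1}=\binom{k-1}j^{-1},\qquad j\binom{k-1}{j-1}^{-1}=k\binom kj^{-1}.\qquad∎$$

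*Proof of Lemma 4.1.* We proceed in five steps.

**Step 1. Duality.** Call $(b_U)$ *admissible* if each $b_U$ vanishes on $U$ and $Hz_U=0$. Admissible families exist by Example 1. Consider the pairs $(\ell,M)$ for which some admissible family has $\sum_Ub_U(i)^2\le\ell_i$ for all $i$ and $\sum_Uz_Uz_U^\top\preceq M$. These pairs form a closed, convex, upward-closed set.

By strict separation, it suffices to find, for each diagonal $D\succeq0$ and each $K\succeq0$, an admissible family with
$$\sum_U\big(b_U^\top Db_U+z_U^\top Kz_U\big)\le\frac j{k-j}\operatorname{tr}D+18j\operatorname{tr}K.\tag{5}$$
A strict separation survives a small increase of $D$, so we may assume $D\succ0$.

**Step 2. Capping weighted leverages.** This step adapts the reweighting idea of Cohen et al. (2015). Let the columns of $Z$ be an orthonormal basis of $\operatorname{ran}P$. For diagonal $W\succeq D$, define
$$R=Z\{Z^\top(W+K)Z\}^{-1}Z^\top,\qquad G=W-WRW,\qquad u_i=kG_{ii}/W_i,$$
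$$\Phi(W)=\log\det\{Z^\top(W+K)Z\}-(1-3/k)\sum_i\log W_i.$$
Choosing $Z$ to diagonalize $Z^\top WZ$ and applying Jensen's inequality gives $\log\det(Z^\top WZ)\ge\sum_iP_{ii}\log W_i$. Thus $\Phi(W)\ge\sum_i(3/k-H_{ii})\log W_i$, and $\Phi$ attains its minimum over $W\succeq D$.

Fix a minimizer. Since $\partial\Phi/\partial\log W_i=(3-u_i)/k$,
$$u_i\le3\text{ for all }i,\qquad W_i=D_i\text{ whenever }u_i<3.\tag{6}$$
Moreover,
$$x^\top Gx=\min_{z\in\operatorname{ran}P}\{(x-z)^\top W(x-z)+z^\top Kz\},$$
and the minimizer satisfies $x-z=W^{-1}Gx$. Dropping the second term, or taking $z=x$ for $x\in\operatorname{ran}P$, gives
$$G\succeq GW^{-1}G\succeq0,\qquad PGP\preceq PKP.\tag{7}$$

**Step 3. An admissible family.** Put $\lambda=j/k\le1/5$. Since $G\succeq0$, we have $G_{UU}\preceq j\operatorname{diag}(G_{ii})_{i\in U}$. Therefore
$$R_{UU}\succeq\operatorname{diag}\{(1-\lambda u_i)/W_i\}_{i\in U}\succ0.$$
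Take $z_U=R_{\cdot U}(R_{UU})^{-1}a_U|_U$, which is admissible. Because $R(W+K)R=R$,
$$b_U^\top Wb_U+z_U^\top Kz_U=(a_U|_U)^\top\{(R_{UU})^{-1}-W_{UU}\}\,a_U|_U.$$
Summing over $U$, the left side of (5) is at most
$$\sum_iW_i\frac{\lambda u_i}{1-\lambda u_i}.\tag{8}$$

**Step 4. A moment inequality for the $u_i$.** Let $g_i=(PG)_{ii}$ and $\kappa_i=(PGP)_{ii}$. By (7), $\sum_ig_i=\sum_i\kappa_i\le\operatorname{tr}K$. By Cauchy–Schwarz, $g_i^2\le G_{ii}\kappa_i$.

Assumption 1 gives $(G_{ii}-g_i)^2=(e_i^\top HGe_i)^2\le\|HGe_i\|^2/k$. Hence, by (7),
$$\sum_i(u_iG_{ii}-2u_ig_i)\le k\sum_i\frac{(G_{ii}-g_i)^2}{W_i}\le\operatorname{tr}(HGW^{-1}GH)\le\sum_i(G_{ii}-g_i).$$
Rearranging,
$$\sum_i(u_i-1)G_{ii}\le\sum_ig_i+2\sum_i(u_i-1)g_i\le11\operatorname{tr}K+\frac1{10}\sum_i(u_i-1)^2G_{ii}.$$
With $\chi(u)=u(u-1)(11-u)/10$, this reads
$$\sum_iW_i\,\chi(u_i)\le11k\operatorname{tr}K.\tag{9}$$

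**Step 5. A scalar inequality.** We claim that, for $0\le u\le3$,
$$\frac u{1-\lambda u}\le\frac{\mathbb I\{u<3\}}{1-\lambda}+\frac{\chi(u)}{(1-\lambda)^2}.\tag{10}$$
At $u=3$ this is equivalent to $(\lambda-\frac15)(\lambda+3)\le0$. For $u<3$ it is equivalent to $(u-1)\{\psi(u)-\psi(1)\}\ge0$, where $\psi(u)=u(1-\lambda u)(11-u)/10$. That holds because $\psi$ is log-concave on $(0,3]$ and $\psi(3)=\frac{12}5(1-3\lambda)>1-\lambda=\psi(1)$.

By (6), (9) and (10), the sum (8) is at most
$$\frac\lambda{1-\lambda}\operatorname{tr}D+\frac{11j}{(1-\lambda)^2}\operatorname{tr}K.$$
This proves (5). ∎

## 5 Main results

### 5.1 The risk criterion

Unbiasedness is required for every table. A working model is used only to measure precision.

**Definition 5.1.** Fix $2\times2$ matrices $S,N\succeq0$. The class $\mathcal P(S,N)$ contains the laws of tables $y_i=f_i+\epsilon_i$, independent of $T$, with the following properties.

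- Each $f^{(\alpha)}$ is a fixed or random vector in the column space of $X$, and $n^{-1}\sum_i\mathbb Ef_if_i^\top\preceq S$.
- The $\epsilon_i$ have mean zero and are uncorrelated with each other and with $f$.
- The covariances $N_i=\mathbb E\epsilon_i\epsilon_i^\top$ satisfy $n^{-1}\sum_iN_i\preceq N$.

A law in this class is *isotropic* if $\mathbb Ef^{(\alpha)}f^{(\alpha')\top}=kS_{\alpha\alpha'}H$ and every $N_i=N$.

The minimax variance is
$$\mathcal R_d=\sup_{X:\ \max_iH_{ii}\le1/k}\ \ \inf_{\substack{\hat\tau\text{ unbiased}\\ \text{of degree }d}}\ \ \sup_{\mathcal P(S,N)}\ n\,\mathbb E(\hat\tau-\tau)^2 .$$
We write $\mathcal R_\infty$ when the degree is unrestricted. The oracle variance is
$$\sigma^2_{\rm res}=q_1(c_0;N)=\frac{N_{11}}{\pi_1}+\frac{N_{00}}{\pi_0}-c_0^\top Nc_0.$$
Let $\tilde N=\operatorname{diag}(N_{\alpha\alpha}/\pi_\alpha)$. For $d\le k$, define $V_d=\min_c\mathcal V(c)$, where the minimum is over tapers and
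$$\mathcal V(c)=\sigma^2_{\rm res}+\sum_{j=1}^{d-1}\frac{q_j(c_j;\tilde N)}{\binom{k-1}j}+\sum_{j=1}^d\frac{k\,q_j(c_{j-1}-c_j;S)}{\binom kj}.\tag{11}$$
This is a least-squares problem in $2(d-1)$ variables. It involves neither $n$ nor $X$.

### 5.2 The exact minimax variance

**Theorem 3 (Post-stratification is least favorable).** *Let $k$ divide $n$, and let $S+N\succ0$.*

*(a) If $k\ge5(d-1)$, then*
$$\mathcal R_d=V_d.$$
*For every $X$, the balanced system with a minimizing taper has risk at most $V_d$. The stratified design attains the supremum over $X$.*

*(b) If the supremum is restricted to isotropic laws, the minimax variance equals $V_d$ for every $d\le k$, and equals $V_k$ when the degree is unrestricted. The least-squares system attains it.*

**Remark 5.1 (Closed forms).** Suppose $S$ is diagonal, and let $M_\alpha\sim\mathrm{Bin}(k,\pi_\alpha)$. With $0/0=0$,
$$V_k=k\sum_\alpha\left\{\left(\mathbb E\frac{M_\alpha}{S_{\alpha\alpha}M_\alpha+N_{\alpha\alpha}}\right)^{-1}-S_{\alpha\alpha}\right\}-c_0^\top Nc_0.\tag{12}$$
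If also $N=0$, then
$$V_d=\sum_\alpha\frac{kS_{\alpha\alpha}}{\sum_{j=1}^d\binom kj\{\pi_\alpha/(1-\pi_\alpha)\}^j}.\tag{13}$$

**Corollary 4 (Unrestricted degree).** *Let $k$ divide $n$, and let $S\succ0$.*

*(a) Let $\vartheta\ge1$ satisfy $\Gamma\circ S\preceq\vartheta S$. If $k\ge5\vartheta$, then*
$$V_k\le\mathcal R_\infty\le V_k+k\,5^{-\lfloor k/(5\vartheta)\rfloor}\,c_0^\top Sc_0.$$

*(b) If $N\succ0$, then for every $X$ whose leverages all equal $1/k$, every unbiased estimator has worst-case risk at least*
$$\underline V=\sigma^2_{\rm res}+\min_{\gamma\in\mathbb R^2}\left\{q_1(c_0-\gamma;S)+\frac{q_1(\gamma;\tilde N)}{k-1}\right\}.$$

**Theorem 5 (Complete randomization).** *Fix $S\succ0$, $N$, $d$ and $k\ge5(d-1)$. Under complete randomization, as $n\to\infty$ through multiples of $k$, the minimax risk at degree $d$ converges to $V_d$, whether or not unbiasedness is required. The bounds of Corollary 4(a) hold in the limit for the minimax risk over all estimators.*

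**Discussion: what does each degree buy?** For $S\succ0$ and large $k$, minimizing (11) gives
$$V_2=\sigma^2_{\rm res}+\frac{q_1(c_0;\tilde N)+2q_2(c_0;S)}k+O(k^{-2}),$$
$$V_d=\sigma^2_{\rm res}+\frac{q_1(c_0;\tilde N)}k+O(k^{-2})\qquad(d\ge3).$$
Thus every quadratic estimator pays, in the worst case, a cost of order $p/n$ times the *explained* variation. Degree three removes this cost. The bound $\underline V$ has the same expansion as $V_3$, so degree three is optimal up to $O(k^{-2})$ for each design with equal leverages.

### 5.3 Arbitrary outcomes and the growth of $p$

We now drop the working model and use complete randomization. Let $\mathcal Y(s)$ contain the fixed tables with $\|r^{(\alpha)}\|^2\le n$ and $\|Hy^{(\alpha)}\|^2\le ns$ in both arms. Let $\hat\tau^{\rm res}_{\rm DiM}$ be the difference in means of the population residuals, which is the error of oracle adjustment. Put
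$$\mathcal E(\hat\tau)=\sup_{y\in\mathcal Y(s)}n\,\mathbb E\big(\hat\tau-\tau-\hat\tau^{\rm res}_{\rm DiM}\big)^2.$$

**Theorem 6 (Distance to the oracle).** *Fix $d\ge2$. There is a constant $C=C(d,\pi_1)$ such that the following hold for large $n$.*

*(a) Under Assumption 1 with $k\ge5(d-1)$, there is an unbiased estimator $\tilde\tau$ of degree $d$, not depending on $s$, with $\mathcal E(\tilde\tau)\le C(k^{-1}+sk^{1-d})$.*

*(b) For the stratified design with $k\to\infty$ and $k/n\to0$, every estimator of degree $d$ has $\mathcal E(\hat\tau)\ge C^{-1}sk^{1-d}$.*

If $X^\top X=nI$ and the regression coefficients are bounded, the natural signal level is $s\asymp p$.

**Corollary 7 ($p$-scaling).** *Let $p\to\infty$, $p=o(n)$, $k\asymp n/p$ with $k$ dividing $n$, and $s\asymp p$. Estimators of degree $d\ge2$ can achieve $\mathcal E\to0$ for all designs satisfying Assumption 1 if and only if*
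$$p=o(n^{1-1/d}).$$
*In that case, for tables in $\mathcal Y(s)$ with $n^{-1}\sum_ir_ir_i^\top\to N$ and $\max_i\|r_i\|=o(\sqrt n)$, we have $\sqrt n(\tilde\tau-\tau)\Rightarrow\mathcal N(0,\sigma^2_{\rm res})$.*

*Proof.* Here $sk^{1-d}\asymp p^d/n^{d-1}$, so Theorem 6 gives the first claim. Under the stated residual conditions, the finite-population central limit theorem (Hájek, 1960; Li and Ding, 2017) gives $\sqrt n\,\hat\tau^{\rm res}_{\rm DiM}\Rightarrow\mathcal N(0,\sigma^2_{\rm res})$. ∎

### 5.4 Proof sketch of Theorem 3

The terms of (4) with different $U$ are orthogonal. The noise enters their variances through the loads, and the signal enters through the matrices $A_j$. Theorem 2 bounds both by their values under stratification, which gives (11). Conversely, for the stratified design and a Gaussian law, linearization and symmetrization improve any estimator to one of the form $\hat\tau_c$. Appendix A gives the full proof.

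## 6 Numerical illustration

The table evaluates the formulas for $\pi_1=1/2$, $N=I$ and $S=9I$, so that the covariates explain 90% of the outcome variation. Entries are ratios to $\sigma^2_{\rm res}$. Dashes mark degrees outside Theorem 3(a).

| $k$ | $V_1$ | $V_2$ | $V_3$ | $V_4$ | $V_5$ | $V_k$ | $\underline V$ |
|---|---|---|---|---|---|---|---|
| 10 | 10 | 2.78 | 1.73 | – | – | 1.37 | 1.22 |
| 20 | 10 | 1.94 | 1.24 | 1.14 | 1.13 | 1.12 | 1.10 |

With twenty units per covariate, the best quadratic estimator nearly doubles the oracle variance in the worst case. At degree five, the worst-case risk is within 2% of that of the best unbiased estimator, for every design with equal leverages.

## 7 Conclusion

We computed the minimax variance of unbiased regression adjustment at a given Neumann degree, and showed that post-stratification is the hardest case. The degree also determines exactly how fast a dense regression may grow.

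Three limitations remain. First, the exact constant concerns the linear working model. For arbitrary outcomes we prove unbiasedness and sharp rates only. Second, we do not know whether Theorem 3(a) holds for all $d\le k$, which would close the exponentially small gap in Corollary 4(a). Third, the weights have of order $n^d$ entries, and the optimal taper uses the uncentered moments $(S,N)$. Faster algorithms, data-driven tapers, and variance estimation for $p\asymp n$ are open.

# Supplementary Material

- **Appendix A** proves Theorem 3, Remark 5.1 and Corollary 4.
- **Appendix B** proves Theorems 5 and 6.
- **Appendix C** gives the counterexample to plug-in Neumann corrections.

## A Deferred proofs for Bernoulli assignment

### A.1 Proof of Theorem 3 and Remark 5.1

**Step 1. Upper bounds.** Let $F=[f^{(1)},f^{(0)}]$. For $1\le|U|<d$ we have $b_U^\top F=-a_U^\top F$. Also, $a_U$ and $b_U$ have disjoint supports. By (1) and (4),
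$$n^2\mathbb E(\hat\tau_c-\tau)^2=\sum_{j=1}^d\Big[q_j(c_{j-1}-c_j;\mathbb EF^\top A_jF)+\sum_i\big\{\ell_{j-1}(i)q_j(c_{j-1};N_i)+\ell_j(i)q_j(c_j;N_i)\big\}\Big].\tag{14}$$
Since $\Gamma+\mathbf 1\mathbf 1^\top=\operatorname{diag}(1/\pi_\alpha)$, we have $q_{j+1}(\cdot;N)+q_j(\cdot;N)=q_j(\cdot;\tilde N)$.

For the balanced system, (2) gives $A_j\preceq k\binom kj^{-1}I$. Inserting this and the load bounds into (14) yields
$$n\,\mathbb E(\hat\tau_c-\tau)^2\le\mathcal V(c).\tag{15}$$

For an isotropic law, the noise terms depend only on the average loads. Furthermore,
$$\mathbb EF^\top A_jF=k\operatorname{tr}(HA_j)S\preceq j\sum_i\ell_{j-1}(i)\,S,$$
because $\|H_{UU}\|\le j/k$. Thus (3) gives (15) for the least-squares system and every $d\le k$.

**Step 2. Linearization.** Take the stratified design with $p=n/k$ strata. In stratum $t$, let $y_i=\beta_t+\epsilon_i$, where all $\beta_t\sim\mathcal N(0,S)$ and $\epsilon_i\sim\mathcal N(0,N)$ are independent. This law is isotropic.

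Let $\hat\tau$ be unbiased, of degree $d$, and of finite risk. For each assignment, project $\hat\tau$ in $L^2$ onto the linear functions of $y$. The projection depends only on the observed outcomes, because a linear function uncorrelated with them is independent of them. Since $\tau$ is linear, the risk does not increase.

Unbiasedness and degree are linear constraints across assignments. Both therefore persist for tables in the support of the Gaussian law.

**Step 3. Symmetrization.** Write the linear estimator as $p^{-1}\sum_t\hat\tau_t$, where $\hat\tau_t$ is linear in the outcomes observed in stratum $t$. Let $\tau_t$ be the ATE of that stratum. By independence across strata, the risk is
$$n\,\mathbb E(\hat\tau-\tau)^2=\frac kp\sum_t\mathbb E(\hat\tau_t-\tau_t)^2.$$
Average $\hat\tau_t$ over the assignments outside its stratum, then over permutations within the stratum, and then over $t$. By convexity, the risk is at least
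$$\mathcal L(\phi)=k\,\mathbb E\Big\{\sum_\alpha\phi_\alpha(M_\alpha)\bar Y_\alpha-\tau_1\Big\}^2\tag{16}$$
for some functions $\phi_\alpha$ with $\phi_\alpha(0)=0$. Here $M_\alpha$ and $\bar Y_\alpha$ are the size and observed mean of arm $\alpha$ in the first stratum.

Since $S+N\succ0$, the support contains every table that is constant on one stratum and zero elsewhere. Evaluating at these tables shows that $\phi_\alpha$ is a polynomial of degree at most $d$, and that $\mathbb E\phi_\alpha(M_\alpha)=c_0^{(\alpha)}$. With no degree restriction we may take $d=k$, since $M_\alpha\in\{0,\dots,k\}$.

**Step 4. Identification.** The function $\phi_\alpha(m)/m$ is a polynomial of degree less than $d$. The weight of a unit in arm $\alpha$ is therefore a linear combination of the elementary symmetric polynomials of degree less than $d$ in the other $\xi_l^{(\alpha)}$ of its stratum. Hence (16) is the risk of $\hat\tau_c$ for Example 2 and some taper $c$.

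In Example 2 the loads equal $\binom{k-1}j^{-1}$, and $A_j$ acts as $k\binom kj^{-1}I$ on the column space of $X$. So (14) gives $\mathcal L(\phi)=\mathcal V(c)\ge V_d$. This proves Theorem 3.

Conversely, each taper gives such a $\phi$. For diagonal $S$, direct calculation gives
$$\mathcal L(\phi)=k\sum_\alpha\mathbb E\big[\phi_\alpha(M_\alpha)^2(S_{\alpha\alpha}+N_{\alpha\alpha}/M_\alpha);\,M_\alpha>0\big]-k\operatorname{tr}S-c_0^\top Nc_0.$$
Minimizing by Cauchy–Schwarz gives (12). Applying Cauchy–Schwarz to the increments $c_{j-1}^{(\alpha)}-c_j^{(\alpha)}$, which sum to $\pm1$, gives (13). ∎

### A.2 Proof of Corollary 4

(a) The lower bound follows from Theorem 3(b). Let $c$ minimize (11) at degree $k$. Multiply $c_j,\dots,c_{k-1}$ by a common scalar and differentiate at one. Stationarity shows that $c_{j-1}-c_j$ and $c_j$ have nonnegative inner product in the form $q_j(\cdot;S)$. Hence
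$$q_j(c_j;S)\le q_j(c_{j-1};S)\le\vartheta\,q_{j-1}(c_{j-1};S).$$
Truncating this taper at degree $d$ gives
$$V_d\le V_k+k\binom kd^{-1}q_d(c_{d-1};S)\le V_k+k(\vartheta d/k)^d\,c_0^\top Sc_0.$$
Take $d=\lfloor k/(5\vartheta)\rfloor$ and use $\mathcal R_\infty\le\mathcal R_d=V_d$.

(b) Use the centered isotropic Gaussian law, which has full support, and linearize as in Step 2. The resulting estimator has the form of $\hat\tau_c$ with $c_{|U|}b_U(i)$ replaced by arbitrary $w_U(i)\in\mathbb R^2$, $i\notin U$. Unbiasedness forces $w_\emptyset(i)=c_0$.

As in (14), the noise contributes at least $n\sigma^2_{\rm res}+\sum_l\sum_{i\ne l}q_1(w_{\{l\}}(i);\tilde N)$ to $n^2\mathbb E(\hat\tau-\tau)^2$. Put $\gamma_l=-k\sum_{i\ne l}H_{li}w_{\{l\}}(i)$. Since $\sum_{i\ne l}H_{li}^2=(k-1)/k^2$, the inner sum is at least $q_1(\gamma_l;\tilde N)/(k-1)$. Since $H\succeq kHe_le_l^\top H$, the signal term for $U=\{l\}$ is at least $q_1(c_0-\gamma_l;S)$. Summing over $l$ proves the claim. ∎

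## B Deferred proofs for complete randomization

### B.1 Upper bounds

**Step 1. Arbitrary tables.** Allow a third label that discards a unit, so that $\pi_1+\pi_0\le1$. Equations (1), (4), (14) and (15) remain valid with the same definitions.

Use the balanced system, and define
$$S_y=\frac1n\sum_iy_iy_i^\top,\qquad N_r=\frac1n\sum_ir_ir_i^\top,\qquad L=\frac1n\sum_{\alpha,i}c_0^{(\alpha)}\xi_i^{(\alpha)}r_i^{(\alpha)}.$$
In each arm, the coefficient of $\xi_U$ in (4) is $(c_{j-1}-c_j)a_U^\top y+c_jz_U^\top r$. After subtracting $nL$, the coefficient for $U=\{i\}$ is
$$(c_0-c_1)(Hy)_i+c_1\frac{H_{ii}r_i}{1-H_{ii}}.$$
By (1), (2) and Theorem 2, every table therefore satisfies
$$n\mathbb E(\hat\tau_c-\tau-L)^2\le2\sum_{j=1}^d\frac{k\,q_j(c_{j-1}-c_j;S_y)}{\binom kj}+\frac{2q_1(c_1;N_r)}{(k-1)^2}+36\sum_{j=2}^{d-1}\frac{k\,q_j(c_j;N_r)}{\binom kj}.\tag{17}$$
In particular, $\mathbb E(\hat\tau_c-\tau)^2\le C\|y\|_F^2/n^2$, where $C$ depends only on the taper and the label probabilities.

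**Step 2. Thinning.** We use a coupling in the spirit of Hájek (1960). Consider independent labels with probabilities $\pi'_\alpha=n_\alpha/n-n^{-1/3}$ and counts $m_\alpha$. By Hoeffding's inequality, the event $\mathcal G=\{m_1\le n_1,\ m_0\le n_0\}$ fails with probability at most $\eta=2e^{-2n^{1/3}}$.

Given a completely randomized $T$, draw $(m_1,m_0)$ conditionally on $\mathcal G$. Keep a uniform subset of size $m_\alpha$ from each arm, and discard the other units. The resulting labels have the independent law conditioned on $\mathcal G$. Let $\bar\tau$ be the expectation of $\hat\tau_c$ over this thinning.

Given $T$, the law of the labels on $U$ depends only on $T_U$, so $\bar\tau$ has degree $d$. By Jensen's inequality, the bounds (15) and (17) carry over up to a factor $(1-\eta)^{-1}$, with $L$ replaced by $\mathbb E[L\mid T]$. The residuals sum to zero, so $\mathbb E[L\mid T]$ is $\hat\tau^{\rm res}_{\rm DiM}$ with the mean of arm $\alpha$ multiplied by $\mathbb E[m_\alpha\mid\mathcal G]/(n\pi'_\alpha)=1+O(\eta)$.

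**Step 3. Removing the bias.** The estimator $\hat\tau_c$ is unbiased before conditioning on $\mathcal G$. By Cauchy–Schwarz and Step 1, the bias of $\bar\tau$ is thus a linear functional of $y$ with norm at most $C\sqrt\eta/n$. Subtract the Horvitz–Thompson estimator of this functional. The result $\tilde\tau$ is exactly unbiased, has degree $d$, and satisfies
$$n(\tilde\tau-\bar\tau)^2\le C\eta\operatorname{tr}S_y.$$

With a minimizing taper, (15) and the continuity of $\mathcal V(c)$ in the label probabilities give the upper bounds in Theorem 5. With the flat taper, (17) is at most $C(k^{-1}+sk^{1-d})$ on $\mathcal Y(s)$. The terms involving $\eta$ are of smaller order because $k\le n$. This proves Theorem 6(a). ∎

### B.2 Lower bounds

Averaging over the assignments outside a stratum preserves degree under complete randomization. Indeed, if $U$ avoids a stratum with $M$ treated units, the conditional mean of $\prod_{i\in U}T_i$ is $\binom{n_1-M}{|U|}/\binom{n-k}{|U|}$. This is a polynomial of degree $|U|$ in $M$.

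*Theorem 5.* Fix $\varepsilon\in(0,1)$. In the Gaussian law of Appendix A.1, give each $\beta_t$ covariance $(1-\varepsilon)S$, and add an independent $\mathcal N(0,\varepsilon S)$ shift common to all units. After linearization, the risk is the sum of a contribution from the shift and a contribution from the rest.

Bound the first contribution by its squared bias, and symmetrize the second as before. For fixed $k$, the assignment probabilities within a stratum are $1+o(1)$ times their Bernoulli values. The risk is therefore at least
$$(1-o(1))(1-\varepsilon)\mathcal L(\phi)+n\varepsilon(\bar\phi-c_0)^\top S(\bar\phi-c_0).$$
Here $\bar\phi_\alpha=\mathbb E\phi_\alpha(M_\alpha)$ under complete randomization, and each $\phi_\alpha$ has degree at most $d$ and vanishes at zero.

Since $S\succ0$, the function $\mathcal L$ is coercive. Along any sequence with bounded risk, a subsequence of $\phi$ converges, and its limit has Bernoulli mean $c_0$. By Step 4 of Appendix A.1, the limit inferior of the risk is at least $(1-\varepsilon)V_d$. Let $\varepsilon\to0$. For unrestricted degree, take $d=k$. ∎

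*Theorem 6(b).* Let $y^{(0)}=0$, and let $y^{(1)}=\sqrt s\,\omega_t$ on stratum $t$, with independent uniform signs $\omega_t$. These tables lie in $\mathcal Y(s)$ and have zero residuals.

The function $\phi_t(T)=ps^{-1/2}\mathbb E_\omega[\hat\tau\omega_t]$ has degree $d$. It vanishes when stratum $t$ has no treated unit, because $\omega_t$ is then unobserved. Let $M_t$ be the number of treated units in that stratum. By the inequalities of Bessel and Jensen,
$$\mathcal E(\hat\tau)\ge\frac{sk}p\sum_t\mathbb E\,\psi_t(M_t)^2,\qquad \psi_t(m)=1-\mathbb E[\phi_t\mid M_t=m].$$
Each $\psi_t$ is a polynomial of degree at most $d$ with $\psi_t(0)=1$.

Write $\psi_t$ as a polynomial in $Z=(M_t-kn_1/n)/\sqrt k$, with coefficient vector $v$. Evaluating at $M_t=0$ gives $\|v\|\ge C^{-1}k^{-d/2}$. The variable $Z$ has a nondegenerate normal limit. Compactness of the unit sphere and Fatou's lemma then give $\mathbb E\psi_t(M_t)^2\ge C^{-1}\|v\|^2$ for large $n$, uniformly in $v$. The bound follows. ∎

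## C Plug-in Neumann corrections stop at $n^{3/4}$

We recall the estimator of Song (2025). Here the covariates are centered, exclude the intercept, and satisfy $X^\top X=nI$. In an arm $\mathcal S$ of size $m$, let $\bar x$ and $\Sigma$ be their mean and covariance, and put $\Delta=I-\Sigma$. Let $\bar r$ be the mean population residual in the arm, and let $u=m^{-1}\sum_{\mathcal S}(x_i-\bar x)r_i$.

The OLS intercept has error $\bar r-\mathsf R$, where $\mathsf R=\bar x^\top\Sigma^{-1}u$. The estimator $\hat\tau^{[d]}_{\rm OLS}$ adds $m^{-1}\sum_{\mathcal S}\zeta_i\hat r_i$ to each intercept. Here the $\hat r_i$ are the in-sample residuals, and
$$\zeta_i=\sum_{l=0}^d\mathbb E[\bar x^\top\Delta^l(x_i-\bar x)\mid i\in\mathcal S].$$

**Proposition 8.** *Fix $d\ge2$ and $\gamma\in(3/4,1)$. There are completely randomized experiments with $n_1=n/2$, $p\asymp n^\gamma$, maximum leverage $2p/n$ and bounded outcomes, for which*
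$$\hat\tau^{[d]}_{\rm OLS}-\tau=-(p/n)^2\{1+o_P(1)\}.$$

Thus $\sqrt n(\hat\tau^{[d]}_{\rm OLS}-\tau)\to-\infty$ in probability. For $\gamma<(d+2)/(d+3)$, this contradicts Corollary 5 of Song (2025).

*Proof.* Let $n=2pk$ with $k$ even, so that $n^{-1/2}=o(k^{-2})$. Split half of the units into $p$ blocks of size $k$. Covariate $t$ equals $\pm\sqrt{n/k}$ on block $t$, with balanced signs, and is zero elsewhere. Put $r_i=1$ on the blocks and $r_i=-1$ elsewhere. Then $r$ is orthogonal to $\mathbf 1$ and to $X$. Take $y^{(1)}=2r$ and $y^{(0)}=r$. By linearity, it suffices to study one arm with outcome $r$.

Let $m_t$ and $D_t$ be the count and the signed count of the arm in block $t$. Then
$$\bar x_t^2=\frac{4D_t^2}{nk},\qquad \Delta=\operatorname{diag}(\delta_t)+\bar x\bar x^\top,\qquad \delta_t=1-\frac{2m_t}k,\qquad u=(1-\bar r)\bar x.$$
The sum $J=\sum_{l\le d}\bar x^\top\Delta^l\bar x$ is a fixed polynomial, with no constant term, in the variables $B_l=\sum_t\bar x_t^2\delta_t^l$. These satisfy $|B_l|\le B_0\le1/2$ and $\mathbb EB_0=p/(n-1)$.

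Swapping two units between the arms changes $B_l$ by at most $C(1+|D_t|+|D_{t'}|)/(nk)$, where $t$ and $t'$ are the blocks involved. For a uniform swap, the mean square of this change is $O(n^{-2}k^{-1})$. The Poincaré inequality on the Johnson graph bounds a variance by $n/8$ times the mean squared swap increment (Song, 2025, Lemma D.1). Hence each $B_l$, and therefore $J$, has variance $O(1/(nk))$.

Put $\kappa=\mathbb E[(1-\bar r)J]$. Since $\mathbb E|\bar rJ|=o(n^{-1/2})$, we get $(1-\bar r)J=\kappa+o_P(n^{-1/2})$. Hoeffding's inequality gives $\|\Delta\|=O_P(\sqrt{\log n/k})$, so for $d\ge2$ the Neumann tail $\mathsf R-(1-\bar r)J$ is $o_P(k^{-2})$. Consequently,
$$\mathsf R=\kappa+o_P(k^{-2}),\qquad \mathsf R=B_0\{1+o_P(1)\}=(p/n)\{1+o_P(1)\}.$$

By symmetry, $\zeta_i$ depends only on $r_i$. By its definition, $n^{-1}\sum_i\zeta_ir_i=\kappa$. Thus $\zeta_i$ equals $\kappa r_i$ plus a constant. In-sample residuals sum to zero, so the correction equals
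$$\kappa\,(1-\bar r^2-u^\top\Sigma^{-1}u)=\kappa\{1-\bar r^2-(1-\bar r)\mathsf R\}.$$
Adding $\bar r-\mathsf R$ leaves $-\kappa\mathsf R+o_P(k^{-2})=-(p/n)^2\{1+o_P(1)\}$. ∎
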